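\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\def\RB{\mathbb{R}}
\def\FC{\mathcal{F}}
\def\DC{\mathcal{D}}
\def\TC{\mathcal{T}}
\def\LC{\mathcal{L}}
\def\eps{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Short-horizon limits of a predictive mean-field equation and applications to insider influenced markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a price $Y$ which responds to its own predicted change:
$$dY(t)=\tfrac{\kappa}{\delta}\,\psi\big(E[Y(t+\delta)\mid\FC_t]-Y(t)\big)dt+dM(t).$$
After time $T$ the price equals a value $L$ known at time $0$. The noise $M$ is a L\'evy martingale with all exponential moments. The function $\psi$ is nondecreasing and $C^2$, with bounded derivatives, $\psi(0)=0$ and $\psi'(0)=1$.

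We find the limit of $Y$ as $\delta\to0$ for every $\kappa>0$. For $\kappa<1$ only the noise is left before time $T$. For $\kappa=1$ the limit is an explicit process pinned at $L$, which depends on $\psi$ only through $\psi''(0)$. For $\kappa>1$ the price jumps at once onto a line $L+c(T-t)$, whose slope is created by the noise. In the Brownian case we apply our results to two problems:\\
(i) We show that the \emph{Kyle--Back bridge} is the limit if and only if $\kappa=1+o(\delta)$ and $\psi''(0)=0$.\\
(ii) For linear $\psi$ we find the growth rate of the \emph{optimal logarithmic utility} of an informed investor.
\end{abstract}

\section{Introduction}\label{sec1}
The aim of this paper is to decide when a predictive mean-field equation of trend-following type produces the Brownian bridge of the theory of insider trading.

Predictive mean-field equations were introduced by \O ksendal and Sulem \cite{OS}. Their coefficients depend on the forecast $A(t)=E[Y(t+\delta)\mid\FC_t]$. In \cite[Section 5.1]{OS} they are proposed as models of an insider influenced price, because the equilibrium price of Kyle \cite{K} and Back \cite{B} is a Brownian bridge ending at the value $L$ known to the insider. The connection is left there as an analogy. It is not obvious that it is more: the bridge feels $L$ from the start, while the forecast sees $L$ directly only during the last $\delta$ units of time.

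We consider prices with drift $\frac\kappa\delta\psi(A(t)-Y(t))$ and additive L\'evy noise $M$, and let the prediction horizon $\delta$ tend to $0$. Under assumptions (A1)--(A3) below ($L$ is known at time $0$, $M$ has all exponential moments, and $\psi$ is smooth and nondecreasing with $\psi(x)=x+\frac k2x^2+o(x^2)$) there is a phase transition in $\kappa$. For $M=\sigma B$ it reads as follows:
\begin{itemize}
\item If $\kappa<1$, the limit on $[0,T)$ is $Y(0)+\sigma B$ (Theorem \ref{thsub}).
\item If $\kappa=1$, the limit ends at $L$ and solves
$$dY(t)=\frac{\exp\{k(L-Y(t))+\frac12k^2\sigma^2(T-t)\}-1}{k(T-t)}\,dt+\sigma dB(t).$$
For $k=0$ the drift is read as $(L-Y(t))/(T-t)$, which gives the Brownian bridge (Theorem \ref{thcrit}).
\item If $\kappa>1$, the limit on $(0,T)$ is
$$L+\frac{k\sigma^2\rho}{4\kappa(\kappa-1)}(T-t),\qquad\text{where }\rho=\kappa(1-e^{-\rho})>0$$
(Theorem \ref{thsup}). The fluctuations disappear, but for $k\neq0$ they leave a systematic mispricing behind.
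\end{itemize}
All three theorems are proved with jumps, and the second covers the whole window $\kappa=1+\theta\delta+o(\delta)$. The main tool is an explicit two-sided bound on the drift, valid for every $\delta$ (Theorem \ref{thbound}).

\section{Formulation of the problem}\label{sec2}
Let $(\Omega,\FC,\{\FC_t\}_{t\ge0},P)$ satisfy the usual conditions, and write $E_t=E[\,\cdot\mid\FC_t]$. Fix $T>0$ and $y\in\RB$. Throughout the paper we assume:
\begin{itemize}
\item[(A1)] $L$ is square integrable and $\FC_0$-measurable. Thus forecasts use the insider's information.
\item[(A2)] $M(t)=\sigma B(t)+\int_0^t\int_\RB\zeta\tilde N(ds,d\zeta)$ is a L\'evy process with respect to $\{\FC_t\}$, with L\'evy measure $\nu$, and $\Lambda(j):=\log E[e^{jM(1)}]<\infty$ for all $j\in\RB$.
\item[(A3)] $\psi\in C^2(\RB)$ is nondecreasing, $\psi'$ and $\psi''$ are bounded, $\psi(0)=0$ and $\psi'(0)=1$.
\end{itemize}
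We put $k:=\psi''(0)$ and $M^*:=\sup_{t\le T}|M(t)|$. By Doob's inequality, $M^*$ has all exponential moments.

For $\kappa>0$ and $0<\delta<T$ consider the equation
\begin{equation}\label{main}
\begin{cases}
dY(t)=\dfrac\kappa\delta\,\psi(A(t)-Y(t))\,dt+dM(t)\;;\;t\in[0,T],\qquad Y(0)=y,\\[2mm]
Y(t)=L\;;\;t\in(T,T+\delta],\\
A(t)=E_t[Y(t+\delta)]\;;\;t\in[0,T].
\end{cases}
\end{equation}
A solution is an adapted process, c\`adl\`ag on $[0,T]$, with $E[\sup_{t\le T}Y^2(t)]<\infty$. We do not require that $Y(T)=L$.

This is a case of the coupled system in \cite[Section 2]{OS}, with cemetery state $L$. Indeed, give the forward component $X$ the drift $b=\frac\kappa\delta\psi(A-X)$ and the noise $M$, and give the backward component $Y$ the driver $-b$ and the terminal value $X(T)$. Then $Y-X$ is a martingale vanishing at $T$, so $Y=X$. The uncoupled equation $dY=-\mu A\,dt+Z\,dB$, $Y(T)=L$, of \cite[Section 5.1]{OS} would not serve here, since under (A1) it has $Z=0$ whenever $\mu$ is deterministic.

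The reason for the scaling in \eqref{main} is the following. The Brownian bridge
\begin{equation}\label{bridge}
dY(t)=\frac{L-Y(t)}{T-t}\,dt+\sigma dB(t),\qquad Y(0)=y,
\end{equation}
has drift $(A(t)-Y(t))/\delta$ for $t\le T-\delta$. This is a form of the harness property, see \cite{MY}. But every process whose drift is a martingale has the same property, so it does not tell us which limit is selected.

\paragraph{Problem} Find the limit of the solution $Y^\delta$ of \eqref{main} as $\delta\to0$.

\bigskip
We know of no earlier treatment of this problem. Backward equations with anticipation go back to Peng and Yang \cite{PY}. Forward equations with a time advance are solved in \cite{CH} and \cite{ZZ} when the advance or the Lipschitz constant is sufficiently small; in \eqref{main} the product of the two does not tend to $0$. The closest model known to us is that of Lecl\`ere and Rosenbaum \cite{LR}, in which positions equal to forecasts of price changes move the price. It is linear and Gaussian, has no terminal value, and is studied in a different limit. Feedback from past prices in a Kyle market is considered in \cite{N}, and Gaussian pinned diffusions in \cite{HR}. Our proofs borrow the idea of a decoupling field (see \cite{MWZZ}) and the use of barriers for monotone schemes (see \cite{BS}).

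We shall use the functions
$$f_j(x):=\int_0^xe^{ju}du,\qquad F_j(s,v):=E[f_j(v-M(s))]=\frac{e^{jv+s\Lambda(-j)}-1}{j},$$
with $F_0(s,v)=v$. Let $\rho=\rho(\kappa)$ be the real root of
\begin{equation}\label{rho}
\kappa\int_0^1e^{-\rho u}du=1 .
\end{equation}
Then $\rho=\kappa(1-e^{-\rho})<\kappa$, the root increases with $\kappa$, and $\rho\sim2(\kappa-1)$ as $\kappa\to1$. By \emph{symmetry} we mean the substitution of $-Y,-L,-y,-M,-\psi(-\,\cdot)$ for $Y,L,y,M,\psi$. It preserves \eqref{main} and (A1)--(A3).

In Section \ref{sec3} we solve \eqref{main} and bound its drift. Section \ref{sec4} contains the limit theorems, and Section \ref{sec5} the applications.

\section{Existence, uniqueness and bounds for the drift}\label{sec3}
\subsection{The feedback field}
We work with the mispricing $V:=L-Y$. The following deterministic lemma, and its mirror image, will be used several times.

\begin{lemma}\label{exit}
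Let $dU=-b\,dt-d\xi$ on $[t_0,t_1]$, where $\xi$ is c\`adl\`ag. Let $q\ge0$ be a function such that $b(t)\ge q(t)$ whenever $U(t)>a$. If $U(t_0)\le a$, or if $\int_{t_0}^{t_1}b\,dt<\int_{t_0}^{t_1}q\,dt$, then $U(t_1)\le a+\osc_{[t_0,t_1]}\xi$.
\end{lemma}
\dproof In both cases the set $\{t:U(t)\le a\}$ is nonempty. Let $\tau$ be its supremum. Then $U(\tau)\le a$, or else $\tau>t_0$ and $U(\tau-)\le a$. Since $b\ge0$ on $(\tau,t_1]$, the claim follows.
\fproof

A \emph{field} is a Borel function $\gamma(t,v)$ on $[0,T]\times\RB$ which is nondecreasing and locally Lipschitz in $v$, uniformly in $t$, with $\gamma(\cdot,0)$ bounded. Let $V=V_\gamma^{t,v}$ be the pathwise solution of
$$V(u)=v-\int_t^u\gamma(r,V(r))dr-(M(u)-M(t))\;;\;u\in[t,T].$$
It does not explode, because Lemma \ref{exit} with $q=0$, $a=|v|$ and $\xi=M+\int\gamma(r,0)dr$ gives
\begin{equation}\label{growth}
|V(u)|\le|v|+\int_t^u|\gamma(r,0)|dr+2M^*.
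\end{equation}
If $d\tilde V=-\tilde b\,du-dM$, then $V-\tilde V$ is absolutely continuous, and the monotonicity of $\gamma$ gives
\begin{equation}\label{stab}
(V-\tilde V)^\pm(u)\le(V-\tilde V)^\pm(t)+\int_t^u\big(\tilde b(r)-\gamma(r,\tilde V(r))\big)^\pm dr .
\end{equation}
Define
$$\DC\gamma(t,v):=\begin{cases}v-E[V^{t,v}_\gamma(t+\delta)]\;;&t\le T-\delta,\\ v\;;&t>T-\delta,\end{cases}\qquad\qquad\TC\gamma:=\frac\kappa\delta\,\psi(\DC\gamma).$$
By \eqref{stab}, $V_\gamma^{t,v}(u)$ is nondecreasing and $1$-Lipschitz in $v$, and hence so is $\DC\gamma$. Also by \eqref{stab}, $\TC$ \emph{preserves order}: if $\gamma\le\tilde\gamma$ on $[t,t+\delta]\times\RB$, then $\TC\gamma(t,\cdot)\le\TC\tilde\gamma(t,\cdot)$.

\begin{theorem}(Existence, uniqueness and comparison)\label{thex}
\begin{itemize}
\item[(i)] There is a unique field $\beta=\beta^\delta$ which is Lipschitz in $v$, uniformly in $t$, and satisfies $\TC\beta=\beta$.
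\item[(ii)] Equation \eqref{main} has a unique solution, namely $Y^\delta=L-V_\beta^{0,L-y}$.
\item[(iii)] Let $t_1\le T-\delta$ and let $\gamma\ge-C(1+|v|)$ be a field. If $\beta\le\gamma$ for $t\in(t_1,t_1+\delta]$ and $\TC\gamma\le\gamma$ for $t\le t_1$, then $\beta\le\gamma$ for $t\le t_1$.
\end{itemize}
\end{theorem}
\dproof Put $C_0=\kappa\|\psi'\|_\infty/\delta$ and $\|h\|=\sup_v|h(v)|/(1+|v|)$.

(i) The $C_0$-Lipschitz fields with $|\gamma(t,0)|\le2C_0E[M^*]e^{C_0(T-t)}$ form a complete metric space under $\sup_t\|\cdot\|$. By \eqref{growth}, $\TC$ maps this space into itself. By \eqref{growth} and \eqref{stab},
$$\|\TC\gamma(t)-\TC\tilde\gamma(t)\|\le C\int_t^T\|\gamma(r)-\tilde\gamma(r)\|dr$$
on it, so some power of $\TC$ is a contraction. Such an inequality holds for any two Lipschitz fields, and this gives uniqueness.

(ii) By the Markov property, the stated process satisfies $A(t)-Y(t)=\DC\beta(t,V(t))$, so it is a solution. Let $L-\tilde V$ be any solution, with drift $\tilde b$, and put $e(t)=\tilde b(t)-\beta(t,\tilde V(t))$. Then $e(t)=0$ for $t>T-\delta$. For $t\le T-\delta$, \eqref{stab} gives
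$$E|e(t)|\le C_0E\big|\tilde V(t+\delta)-V_\beta^{t,\tilde V(t)}(t+\delta)\big|\le C_0\int_t^TE|e(r)|dr .$$
Hence $e=0$ by Gronwall's lemma.

(iii) The function $n(t)=\|(\beta-\gamma)^+(t)\|$ is bounded and vanishes on $(t_1,t_1+\delta]$. For $t\le t_1$ we get from \eqref{stab} and \eqref{growth}
\begin{align*}
(\beta-\gamma)^+(t,v)\le(\TC\beta-\TC\gamma)^+(t,v)&\le C_0E\int_t^{t+\delta}(\beta-\gamma)^+(r,V_\beta^{t,v}(r))dr\\
&\le C(1+|v|)\int_t^{t_1}n(r)dr .
\end{align*}
Hence $n=0$ on $[0,t_1]$.
\fproof

By (i), $\beta(T-s,\cdot)$ depends on the remaining time $s$ but not on $T$.

\subsection{An explicit two-sided bound}
Let $w$ be the solution of the delay equation
$$w'(x)=\kappa(w(x)-w(x-1))\;;\;x\ge0,\qquad w(0)=1,\qquad w=0\text{ on }(-\infty,0),$$
where $w'$ is the right derivative. This function is familiar from the M/D/1 queue. Put
$$p:=w'/w,\qquad Q(s):=\delta^{-1}p(s/\delta).$$

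\begin{lemma}\label{lemw}
For $x\ge0$ we have $\rho<p(x)\le\kappa$ and
\begin{equation}\label{wb}
\kappa\le e^{-\rho x}w'(x)\le\kappa e^{\kappa-\rho}.
\end{equation}
Moreover, $p=\kappa$ on $[0,1)$, and
\begin{equation}\label{ric}
p(x)=\kappa\Big(1-\exp\Big\{-\int_{x-1}^xp(u)du\Big\}\Big)\;;\;x\ge1 .
\end{equation}
\end{lemma}
\dproof On $[0,1)$ we have $w(x)=e^{\kappa x}$, and all claims hold there. For $x\ge1$,
$$e^{-\rho x}w'(x)=\int_0^1\kappa e^{-\rho u}\cdot e^{-\rho(x-u)}w'(x-u)\,du .$$
By \eqref{rho} this is an average of earlier values, so \eqref{wb} persists. Dividing the delay equation by $w$ gives \eqref{ric}, and so $p\le\kappa$. At a first point $x\ge1$ with $p(x)\le\rho$, \eqref{ric} would give $p(x)>\kappa(1-e^{-\rho})=\rho$, which is absurd.
\fproof

\begin{lemma}\label{lemf}
(i) $f_{-K}\le\psi\le f_K$ on $\RB$ for all large $K$.\\
(ii) If $\dot z(u)=-q(u)f_j(z(u))$, then
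\begin{equation}\label{hopf}
f_j\big(z(t)-z(u)\big)=\big(1-e^{-\int_t^uq(r)dr}\big)f_j(z(t)).
\end{equation}
\end{lemma}
\dproof (i) We have $\psi(x)\le x+Cx^2$, while $f_K(x)\ge x+\frac12Ke^{-2}x^2$ for $x\ge-2/K$. For $x<-2/K$ and large $K$ we have $\psi(x)\le\psi(-2/K)\le-1/K<f_K(x)$. The lower bound follows by symmetry.

(ii) Since $f_{-j}'f_j=f_{-j}$, we have $f_{-j}(z(u))=e^{-\int_t^uq}f_{-j}(z(t))$. Now use the identity $f_j(z-z')=e^{jz}(f_{-j}(z)-f_{-j}(z'))$.
\fproof

\begin{theorem}(Two-sided bound)\label{thbound}
Let $K>0$ be such that $f_{-K}\le\psi\le f_K$. Then for all $\kappa$, $\delta$, $s\in[0,T]$ and $v\in\RB$,
$$Q(s)F_{-K}(s,v)\le\beta^\delta(T-s,v)\le Q(s)F_K(s,v).$$
\end{theorem}
\dproof By symmetry it suffices to prove the upper bound. Put $q(t)=Q(T-t)$ and $\lambda_0=\Lambda(-K)/K\ge0$. The right hand side is then the field
$$\gamma(t,v)=q(t)f_K(v+\lambda_0(T-t)).$$
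For $t>T-\delta$ we have $\beta=\frac\kappa\delta\psi(v)\le\gamma$. By Theorem \ref{thex}(iii) it remains to show that $\TC\gamma\le\gamma$ for $t\le T-\delta$.

Let $Z(u)=V^{t,v}_\gamma(u)+\lambda_0(T-u)$ and $m(u)=E[f_K(Z(u))]$. By \eqref{growth}, $\sup_u|Z(u)|$ has all exponential moments. In the It\^o formula for $f_K(Z)$ the contribution of the noise cancels that of $\lambda_0$. Since $f_K'=1+Kf_K$, Jensen's inequality gives
$$m'=-qE\big[f_K(Z)+Kf_K(Z)^2\big]\le-q(m+Km^2).$$
Let $\dot z=-qf_K(z)$ with $z(t)=Z(t)$. Then $f_K(z)$ satisfies the same relation with equality, so $m\le f_K(z)$. Therefore
$$\DC\gamma(t,v)=\int_t^{t+\delta}q(u)m(u)du\le z(t)-z(t+\delta).$$
By \eqref{hopf} and \eqref{ric} we conclude that
$$\TC\gamma(t,v)\le\frac\kappa\delta f_K\big(z(t)-z(t+\delta)\big)=\frac\kappa\delta\big(1-e^{-\int_t^{t+\delta}q}\big)f_K(z(t))=\gamma(t,v).$$
\fproof

Put $\lambda=\max(\Lambda(K),\Lambda(-K))/K$. The theorem implies that
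\begin{equation}\label{sand}
Q(s)f_{-K}(v-\lambda s)\le\beta^\delta(T-s,v)\le Q(s)f_K(v+\lambda s).
\end{equation}
From now on we write
$$V(t)=L-Y^\delta(t),\qquad b(t)=\beta^\delta(t,V(t)),\qquad I(t)=\int_0^tb(r)dr=V(0)-V(t)-M(t).$$
By \eqref{sand}, $b$ has the sign of $V$ when $|V|>\lambda T$. So Lemma \ref{exit} gives bounds which are independent of $\kappa$ and $\delta$:
\begin{equation}\label{unif}
|V(t)|\le|V(0)|+\lambda T+2M^*,\qquad|I(t)|\le2|V(0)|+\lambda T+3M^*.
\end{equation}

\section{The short-horizon limit}\label{sec4}
We let $\delta\to0$ along an arbitrary sequence. We allow $\kappa=\kappa_\delta$ to depend on $\delta$, and put $\theta_\delta:=(\kappa_\delta-1)/\delta$.

\subsection{Weak feedback}
\begin{theorem}(Subcritical limit)\label{thsub}
Suppose that $\theta_\delta\to-\infty$, for example that $\kappa<1$ is fixed. Then a.s. $Y^\delta\to y+M$, uniformly on compact subsets of $[0,T)$.
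\end{theorem}
\dproof Here $\rho/\delta\to-\infty$. By \eqref{wb} we have $w\ge\kappa f_\rho$, and so $p(x)\le e^{\kappa-\rho}/f_{-\rho}(x)$. For $\kappa<1$ we have $f_{-\rho}(x)\ge\frac x2e^{-\rho x/2}$. Hence
$$Q(s)\le\frac{2e}{s}\,e^{\rho s/(4\delta)}\;;\;s\ge4\delta .$$
By \eqref{sand} and \eqref{unif}, $b\to0$ uniformly on compact subsets of $[0,T)$.
\fproof

\subsection{Critical feedback}
\begin{theorem}(Critical limit)\label{thcrit}
Suppose that $\theta_\delta\to\theta\in\RB$, for example that $\kappa=1$ and $\theta=0$. Let $Y^0$ be the solution of
\begin{equation}\label{limit}
dY^0(t)=\frac{F_k(T-t,L-Y^0(t))}{\int_0^{T-t}e^{-2\theta u}du}\,dt+dM(t)\;;\;t\in[0,T),\qquad Y^0(0)=y,
\end{equation}
and put $Y^0(T)=L$. Then a.s. $Y^0(T-)=L$, and $Y^\delta\to Y^0$ uniformly on $[0,T]$.
\end{theorem}
\dproof The idea is that $E[e^{kI(t)}b(t)]$ is asymptotically a multiple of $e^{-2\theta t}$, and that the multiple is determined by the condition $V(T)\approx0$. Since $\rho/\delta$ is bounded, \eqref{wb} gives
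\begin{equation}\label{Qcrit}
\frac{1}{C(s+\delta)}\le Q(s)\le\frac{C}{s+\delta}\;;\;s\in[0,T].
\end{equation}

\noindent\emph{Step 1.} We show that
\begin{equation}\label{pin}
\lim_{\eps\to0}\ \limsup_{\delta\to0}\ \sup_{T-\eps\le t\le T}|V(t)|=0\quad\text{a.s.}
\end{equation}
Fix $\eta>0$ and a path of $M$ which is continuous at $T$. Choose $s_0\in(0,T)$ with $\lambda s_0\le\eta$ and $\osc_{[T-s_0,T]}M\le\eta$. On $[T-s_0,T]$ we have $b(r)\ge Q(T-r)f_{-K}(\eta)$ whenever $V(r)>2\eta$. For $t\ge T-\eps$ the integral of this lower bound over $[T-s_0,t]$ is at least
$$C^{-1}f_{-K}(\eta)\log\frac{s_0+\delta}{\eps+\delta}.$$
By \eqref{unif} this exceeds $2\sup|I|$ when $\eps$ and $\delta$ are small. Lemma \ref{exit} then gives $V(t)\le3\eta$. By symmetry $V(t)\ge-3\eta$.

\medskip
In Steps 2--4 we take a deterministic initial value $V(0)=v$. We fix $\eps\in(0,T)$ and put $T'=T-\eps$. By \eqref{sand}, \eqref{unif} and \eqref{Qcrit}, $|b(t)|$ and $e^{|kI(t)|}$ are bounded on $[0,T-\eps/2]$ by one random variable, which has all moments and does not depend on $\delta$. The estimates below are uniform in $t$.

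Put $\bar b(t)=\int_0^1b(t+\delta a)da$. The equation $\beta=\TC\beta$ says that $b(t)=\frac\kappa\delta\psi(\delta E_t\bar b(t))$. Now $\psi(x)=x+\frac k2x^2+x^2e(x)$, where $e$ is bounded and tends to $0$ at $0$. Hence
\begin{equation}\label{exp}
\kappa^{-1}b(t)=E_t\bar b(t)+\tfrac{k\delta}{2}\big(E_t\bar b(t)\big)^2+o(\delta)\quad\text{in }L^2(P).
\end{equation}

\noindent\emph{Step 2.} We show that $b$ varies little over a time $\delta$. By \eqref{exp}, $b(t)=E_t\bar b(t)+O(\delta)$ in $L^2(P)$. Iterating this a fixed number $n$ of times, we get
$$b(t)=\int\pi_n(x)E_t[b(t+\delta x)]dx+O(n\delta),$$
where $\pi_n$ is the density of a sum of $n$ independent variables uniform on $[0,1]$. We apply this also at $t+\delta a$, where $0\le a\le1$, and condition on $\FC_t$. Since $\pi_n$ is unimodal,
$$\|E_tb(t+\delta a)-b(t)\|_{L^2(P)}\le C\|\pi_n(\cdot-a)-\pi_n\|_{L^1}+Cn\delta\le2C\max\pi_n+Cn\delta .$$
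As $\max\pi_n\to0$, it follows that
\begin{equation}\label{omega}
\omega_\delta:=\sup_{t\le T',\,0\le a\le1}\|E_tb(t+\delta a)-b(t)\|_{L^2(P)}\to0 .
\end{equation}
Next we have
$$E|b(t+\delta a)-b(t)|^2=E[b(t+\delta a)^2]-E[b(t)^2]-2E\big[b(t)(E_tb(t+\delta a)-b(t))\big].$$
The integral of the right hand side over $[0,T']$ is at most $C(\delta+\omega_\delta)$. Averaging over $a$ we obtain
\begin{equation}\label{var}
\int_0^{T'}E|\bar b(t)-b(t)|^2dt\to0 .
\end{equation}

\noindent\emph{Step 3.} Put $G(t)=e^{kI(t)}$, $m(t)=E[G(t)b(t)]$ and $\bar m(t)=\int_0^1m(t+\delta a)da$. Since $Gb$ is the derivative of $f_k(I)$,
$$\bar m(t)=\delta^{-1}E\big[G(t)f_k(\delta\bar b(t))\big]=E\big[G(t)\big(\bar b(t)+\tfrac{k\delta}2\bar b(t)^2\big)\big]+O(\delta^2).$$
Comparing with \eqref{exp} we get
$$\bar m(t)-\kappa^{-1}m(t)=\tfrac{k\delta}{2}E\big[G(t)(\bar b(t)-E_t\bar b(t))^2\big]+o(\delta).$$
The last expectation is at most $E[G(t)(\bar b(t)-b(t))^2]\le C\|\bar b(t)-b(t)\|_{L^2(P)}$. So by \eqref{var},
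\begin{equation}\label{res}
\int_0^{T'}|\bar m-\kappa^{-1}m|\,dt=o(\delta).
\end{equation}
Define $W(t)=2\int_0^1(1-a)m(t+\delta a)da$. By \eqref{omega} we have $|m(t+\delta a)-m(t)|\le C(\delta+\omega_\delta)$, so $W-m\to0$ uniformly on $[0,T']$. Moreover,
$$W'=\frac2\delta(\bar m-m)=\frac2\delta(\bar m-\kappa^{-1}m)-\frac{2\theta_\delta}{\kappa}\,m .$$
By \eqref{res}, $W'+2\theta W\to0$ in $L^1[0,T']$. Hence $m(t)=m(0)e^{-2\theta t}+o(1)$ uniformly on $[0,T']$. Since $m(0)=\beta^\delta(0,v)$, integration gives
\begin{equation}\label{ident}
\beta^\delta(0,v)\int_0^{T'}e^{-2\theta t}dt=E[f_k(I(T'))]+o(1).
\end{equation}

\noindent\emph{Step 4.} We have $I(T')=v-V(T')-M(T')$. Let $\delta\to0$ and then $\eps\to0$ in \eqref{ident}. By \eqref{pin}, with domination from \eqref{unif}, the right hand side tends to $E[f_k(v-M(T))]=F_k(T,v)$. Since $T$ and $v$ are arbitrary, we have shown that
$$\beta^\delta(t,v)\to\beta^0(t,v):=\frac{F_k(T-t,v)}{\int_0^{T-t}e^{-2\theta u}du}\qquad\text{for all }t<T,\ v\in\RB .$$

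\noindent\emph{Step 5.} We return to $V(0)=L-y$. On each interval $[0,T-\eps]$ the function $\beta^0$ is a field, so $V^0=L-Y^0$ is well defined. By \eqref{stab},
$$\sup_{t\le T-\eps}|V(t)-V^0(t)|\le\int_0^{T-\eps}|\beta^\delta-\beta^0|(r,V^0(r))dr .$$
This tends to $0$ by \eqref{sand}, \eqref{Qcrit} and bounded convergence. Together with \eqref{pin} this proves both assertions.
\fproof

\subsection{Strong feedback}
In this subsection $\kappa>1$ is fixed, so $\rho>0$. The limit depends on how the price would relax after a shock if there were no further noise. We describe this first.

A \emph{profile} is a nondecreasing, locally Lipschitz function $g$ on $\RB$ with $g(z)=\rho z+O(z^2)$ as $z\to0$. Let $\varphi^g_u$ be the flow of $\dot z=-g(z)$, and put
$$d^g(z):=z-\varphi_1^g(z),\qquad\Theta g:=\kappa\,\psi\circ d^g .$$
The point $\varphi^g_u(z)$ moves monotonically to $0$ as $u\to\infty$, and $\varphi_u^g(z)=e^{-\rho u}z+O(z^2)$ uniformly in $u\le1$. By \eqref{stab} with $M=0$, the function $d^g$ is nondecreasing and $1$-Lipschitz, and it increases with $g$. Since $\kappa(1-e^{-\rho})=\rho$, the map $\Theta$ takes profiles to Lipschitz profiles, and it preserves order.

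\begin{lemma}\label{lemprof}
There is a unique profile $g^*$ with $\Theta g^*=g^*$. If $f_{-K}\le\psi\le f_K$, then $\Theta^n(\rho f_K)$ decreases to $g^*$, and $g^*\ge\rho f_{-K}$.
\end{lemma}
\dproof By \eqref{hopf}, $\kappa f_j\circ d^{\rho f_j}=\rho f_j$. Hence $\Theta(\rho f_K)\le\rho f_K$ and $\Theta(\rho f_{-K})\ge\rho f_{-K}$. So the iterates decrease and stay above $\rho f_{-K}$. For $n\ge1$ they have a common Lipschitz constant, so they converge locally uniformly to a fixed point.

Let $g$ and $\tilde g$ be fixed points, and put $e=|g-\tilde g|$. By \eqref{stab},
\begin{equation}\label{e}
e(z)\le\kappa\sup_{|x|\le|z|}\psi'(x)\int_0^1e(\varphi^g_u(z))du .
\end{equation}
For the finite number $N_r=\sup_{0<|z|\le r}e(z)/z^2$ this gives
$$N_r\le\Big(\kappa\int_0^1e^{-2\rho u}du+o(1)\Big)N_r\quad\text{as }r\to0 .$$
By \eqref{rho} the factor is less than $1$ for small $r$, so $e=0$ near $0$. For any $z$, the function $h(u)=e(\varphi_u^g(z))$ therefore vanishes for large $u$. By \eqref{e} it satisfies $h(u)\le C\int_u^{u+1}h$. Gronwall's lemma gives $e(z)=h(0)=0$.
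\fproof

A price jump of size $\zeta$ changes $V$ by $-\zeta$. During the relaxation from this jump, the predicted price change is
$$D_\zeta(u):=\varphi^{g^*}_u(-\zeta)-\varphi^{g^*}_{u+1}(-\zeta).$$

\begin{theorem}(Supercritical limit)\label{thsup}
Let $\kappa>1$ be fixed. Then the constant
\begin{equation}\label{c}
c:=\frac{k\sigma^2\rho}{4\kappa(\kappa-1)}+\frac{\kappa}{\kappa-1}\int_\RB\int_0^\infty\big\{\psi(D_\zeta(u))-D_\zeta(u)\big\}du\,\nu(d\zeta)
\end{equation}
is finite, and a.s.
$$Y^\delta(t)\to L+c\,(T-t)$$
at every $t\in(0,T)$ at which $M$ is continuous. If $\nu=0$, the convergence is uniform on compact subsets of $(0,T)$.
\end{theorem}
\dproof We enclose $\beta^\delta$ between barriers which travel at speeds close to $c$. Let
$$\LC h(z)=\tfrac12\sigma^2h''(z)+\int_\RB\{h(z-\zeta)-h(z)+\zeta h'(z)\}\nu(d\zeta)$$
be the generator of $-M$.

\medskip
\noindent\emph{Step 1.} Call a profile \emph{smooth} if it is $C^2$ and $|g''|\le C(1+g')$. For such $g$ write $\varphi=\varphi^g$ and $J=\int_0^ug'(\varphi_r)dr$. For $u\le1$ the derivatives in $z$ satisfy
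$$\varphi_u'=e^{-J}\in(0,1],\qquad|\varphi_u''|\le Ce^{-J}(1+J)\le C .$$
Hence $\LC\varphi_u$ is bounded and continuous, and $\Theta g$ is smooth. The profiles $\rho f_{\pm K}$ are smooth. At the origin we have $\varphi_u'(0)=e^{-\rho u}$ and $\varphi_u''(0)=-\rho^{-1}g''(0)e^{-\rho u}(1-e^{-\rho u})$. Using $1-e^{-\rho}=\rho/\kappa$ we find
\begin{equation}\label{rec}
(\Theta g)''(0)-\rho k=e^{-\rho}\big(g''(0)-\rho k\big)
\end{equation}
and
\begin{align}\label{cg}
c[g]&:=-\frac{\kappa}{\kappa-1}\int_0^1\LC\varphi_u(0)du\nonumber\\
&\phantom{:}=\frac{\sigma^2g''(0)}{4\kappa(\kappa-1)}-\frac1{\kappa-1}\int_\RB\Big\{\zeta+\kappa\int_0^1\varphi_u(-\zeta)du\Big\}\nu(d\zeta).
\end{align}
For any profile between $\rho f_{-K}$ and $\rho f_K$, the expression in braces lies between its values for these two profiles. It is therefore bounded by $C\zeta^2$. Moreover,
$$\int_0^\infty\kappa\psi(D_\zeta(u))du=\int_0^\infty g^*(\varphi^{g^*}_u(-\zeta))du=-\zeta,\qquad\int_0^\infty D_\zeta(u)du=\int_0^1\varphi^{g^*}_u(-\zeta)du .$$
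So $c$ is finite. By Lemma \ref{lemprof}, \eqref{rec} and dominated convergence,
\begin{equation}\label{cn}
c[\Theta^n(\rho f_K)]\to c\quad\text{as }n\to\infty .
\end{equation}

\noindent\emph{Step 2.} Let $g$ be a smooth profile and let $a,\ell\in\RB$. Consider the field $\gamma(t,v)=g(z)/\delta$, where $z=v+a+\ell(T-t)$. We claim that for $t\le T-\delta$,
\begin{equation}\label{R}
\DC\gamma(t,v)=d^g(z)+\delta R_\delta(z),
\end{equation}
where $R_\delta(z)$ is bounded uniformly in $z$ and $\delta$, and
\begin{equation}\label{R0}
R_\delta(z)\to\frac{\kappa-1}{\kappa}\,(c[g]-\ell)\quad\text{as }(z,\delta)\to(0,0).
\end{equation}
Indeed, let $Z(u)=V_\gamma^{t,v}(t+\delta u)+a+\ell(T-t-\delta u)$ for $u\in[0,1]$. Then
$$dZ=-g(Z)du-\ell\delta\,du-dM(t+\delta u),\qquad\DC\gamma(t,v)=z-E[Z(1)]-\ell\delta .$$
We apply the It\^o formula to $\varphi_{1-u}(Z(u))$ and use that $\partial_u\varphi_u=-g\varphi_u'$. This gives \eqref{R} with
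$$R_\delta(z)=-\ell+E\int_0^1\big(\ell\varphi_{1-u}'-\LC\varphi_{1-u}\big)(Z(u))du .$$
By Lemma \ref{exit}, $|Z(u)|\le|z|+|\ell|\delta+\osc_{[t,t+\delta]}M$. So \eqref{R0} follows by bounded convergence and \eqref{rho}.

\medskip
\noindent\emph{Step 3.} Fix $\ell>c$ and $\eta>0$. We construct profiles which leave room for the error in \eqref{R}. Choose $\chi\in C^2$ with $\chi(0)=0$ and $\chi>0$ elsewhere, constant outside an interval around $0$ on which $\psi'\ge\frac12$. There is $\eps_0>0$ such that $\psi_\eps=\psi+\eps\chi$ satisfies (A3) for $0\le\eps\le\eps_0$. Choose $K$ such that
$$f_{-K}\le\psi\le\psi_{\eps_0}\le f_K\qquad\text{and}\qquad\rho e^{K\eta}\ge\kappa .$$
Let $\Theta_\eps$ be the map $\Theta$ formed with $\psi_\eps$, and put $g_j=\Theta_\eps^j(\rho f_K)$. These are smooth profiles, and they decrease in $j$.

For fixed $j$, induction with \eqref{stab} shows that $g_j\to\Theta^j(\rho f_K)$ uniformly as $\eps\to0$. By \eqref{rec} the second derivatives at $0$ converge too. In view of \eqref{cg} and \eqref{cn} we can therefore fix first $n\ge1$, and then $\eps>0$, such that $c[g_n]<\ell$.

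Write $d_j=d^{g_j}$, so that $g_{j+1}=\kappa\psi(d_j)+\kappa\eps\chi(d_j)$. For each $r>0$ the last term is bounded away from $0$ on $\{|z|\ge r\}$. Hence, for any given $r$ and $C$, all $j\le n$ and all small $\delta$,
\begin{equation}\label{gap}
\kappa\psi(d_j(z)+C\delta)\le g_{j+1}(z)\quad\text{for }|z|\ge r .
\end{equation}
Both sides are nondecreasing, and every interval $[z,z+2r]$ contains a point of modulus at least $r$. So we also have
\begin{equation}\label{gap2}
\kappa\psi(d_j(z)+C\delta)\le g_{j+1}(z+2r)\quad\text{for all }z .
\end{equation}

\noindent\emph{Step 4.} We claim that for small $\delta$ and $j=0,\dots,n$,
\begin{equation}\label{chain}
\delta\beta^\delta(T-s,v)\le g_j(v+2\eta+j\eta/n)\quad\text{for }j\delta\le s\le(n+1)\delta,\ v\in\RB .
\end{equation}
Recall that $\rho\le p\le\kappa$. For $z\le0$ we have $pf_K(z)\le\rho f_K(z)$, and for $z>0$ we have $pf_K(z)\le\rho e^{K\eta}f_K(z)$. In both cases $pf_K(z)\le g_0(z+\eta)$. So the case $j=0$ follows from \eqref{sand} once $\lambda(n+1)\delta\le\eta$.

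Suppose that \eqref{chain} holds for some $j<n$, and let $(j+1)\delta\le s\le(n+1)\delta$. Since $\beta=\TC\beta$ and $\TC$ preserves order, \eqref{R} with $\ell=0$ gives
$$\delta\beta^\delta(T-s,v)\le\kappa\psi\big(d_j(v+2\eta+j\eta/n)+C\delta\big).$$
Now \eqref{gap2} with $2r=\eta/n$ gives \eqref{chain} for $j+1$.

\medskip
\noindent\emph{Step 5.} Let $\gamma(t,v)=g_n(z)/\delta$ with $z=v+4\eta+\ell(T-t)$, and let $t_1=T-(n+1)\delta$. By \eqref{chain}, $\beta^\delta\le\gamma$ on $[t_1,t_1+\delta]$ for small $\delta$. Since $c[g_n]<\ell$, \eqref{R0} gives an $r>0$ such that $R_\delta(z)\le0$ for $|z|\le r$ and small $\delta$. Using this for $|z|\le r$ and \eqref{gap} for $|z|\ge r$, we get
$$\delta\,\TC\gamma(t,v)=\kappa\psi\big(d_n(z)+\delta R_\delta(z)\big)\le g_{n+1}(z)\le g_n(z)=\delta\gamma(t,v)\;;\;t\le t_1 .$$
By Theorem \ref{thex}(iii), $\beta^\delta\le\gamma$ for $t\le t_1$.

Here $\ell>c$ and $\eta>0$ were arbitrary, and $g_n<0$ on $(-\infty,0)$. Symmetry changes $c$ into $-c$ and gives the matching lower bound. We conclude that for every $\eta>0$ there is $a>0$ such that, for small $\delta$ and $t\le T-\eta$,
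\begin{equation}\label{trap}
\pm\beta^\delta(t,v)\ge a/\delta\quad\text{whenever }\pm(v+c(T-t))\ge\eta .
\end{equation}

\noindent\emph{Step 6.} The process $U(t)=V(t)+c(T-t)$ satisfies $dU=-b\,dt-d\xi$, where $\xi(t)=M(t)+ct$. Let $M$ be continuous at $t\in(0,T-\eta]$, and choose $h\in(0,t)$ with $\osc_{[t-h,t]}\xi\le\eta$. By \eqref{unif}, $ah/\delta>2\sup|I|$ for small $\delta$. Then \eqref{trap} and Lemma \ref{exit} give $|U(t)|\le2\eta$. Thus $U(t)\to0$. If $\nu=0$, one $h$ serves for all $t$ in a compact subset of $(0,T)$.
\fproof

Note the contrast between the last two theorems. The critical limit depends on $\psi$ only through $k$, also when there are jumps. The supercritical limit does not. For example, let $\nu\ne0$ be carried by $(-\infty,0)$, so that $D_\zeta>0$. Then $\psi(x)=x$ gives $c=0$ and $\psi(x)=\tanh x$ gives $c<0$, although $k=0$ in both cases.

We have not identified the limit when $\kappa_\delta$ varies with $\delta$ and $\theta_\delta\to+\infty$. For Brownian noise we show below that it cannot be the bridge.

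\section{Applications}\label{sec5}
In this section $M=\sigma B$ with $\sigma>0$.

\subsection{Recovering the Kyle--Back price}
Let $\kappa_\delta>0$ be arbitrary. Suppose that for each $t<T$, $Y^\delta(t)$ converges in probability to the value $Y(t)$ of the bridge \eqref{bridge}. Pass to a subsequence along which $\theta_\delta\to\theta\in[-\infty,\infty]$. There are three cases:
\begin{itemize}
\item If $\theta=-\infty$, then $Y=y+\sigma B$ by Theorem \ref{thsub}, which is false.
\item If $\theta=+\infty$, then $Q\ge\rho/\delta\to\infty$ by Lemma \ref{lemw}. By \eqref{sand}, $\pm b\ge f_{-K}(1)\rho/\delta$ whenever $\pm V>\lambda T+1$. As in Step 6 above, $\limsup_\delta|V(t)|\le\lambda T+1$ a.s. for $0<t<T$. This is impossible, because given $L$ the variable $L-Y(t)$ is Gaussian and nondegenerate.
\item If $\theta$ is finite, then $Y=Y^0$ by Theorem \ref{thcrit}. Since $L-Y(t)$ has full support, the drifts in \eqref{bridge} and \eqref{limit} agree as functions. Linearity in $L-Y$ forces $k=0$, and then $\theta=0$.
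\end{itemize}
Conversely, if $k=\theta=0$ then \eqref{limit} is \eqref{bridge}. This gives the answer to the question of the introduction:

\begin{theorem}(Characterization of the Kyle--Back limit)
Assume (A1)--(A3) with $M=\sigma B$, $\sigma>0$. Then $Y^\delta(t)$ converges in probability to the Brownian bridge \eqref{bridge} for every $t<T$ if and only if
$$\kappa_\delta=1+o(\delta)\qquad\text{and}\qquad\psi''(0)=0 .$$
In that case the convergence is a.s. uniform on $[0,T]$.
\end{theorem}

This is a statement about the price process. We do not claim that \eqref{main} is an equilibrium for $\delta>0$.

\subsection{Logarithmic utility of an informed investor}
We now consider the portfolio problem of \cite[Section 5.1]{OS} for the price \eqref{main}, with $\psi(x)=x$, fixed $\kappa$ and logarithmic utility. For the bridge itself the optimal utility is infinite, see \cite{PK}.

Every $K>0$ is allowed in Theorem \ref{thbound}, so letting $K\to0$ gives $b(t)=Q(T-t)V(t)$. Let the wealth be given by $dX=\pi X\,dY^\delta$ on $[0,T]$, with $X(0)=1$, where $\pi$ is predictable and $E\int_0^T\pi^2dt<\infty$. Then
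$$E[\log X(T)]=E\int_0^T\big(\pi b-\tfrac12\sigma^2\pi^2\big)dt .$$
This is maximal for $\pi=b/\sigma^2$, and the maximum is $J_\delta:=\frac1{2\sigma^2}E\int_0^Tb^2dt$. Solving the linear equation for $V$ we get
$$b(t)=\frac1\delta\,w'\Big(\frac{T-t}\delta\Big)\Big\{\frac{L-y}{w(T/\delta)}-\sigma\int_0^t\frac{dB(u)}{w((T-u)/\delta)}\Big\}.$$
Hence, with $H(x):=w(x)^{-2}\int_0^xw'(u)^2du$,
\begin{equation}\label{J}
J_\delta=\frac{E[(L-y)^2]}{2\sigma^2\delta}\,H(T/\delta)+\frac12\int_0^{T/\delta}H(x)dx .
\end{equation}

The function $h(x)=e^{-\rho x}w'(x)$ solves $h=\mu+\mu*h$, where $\mu(x)=\kappa e^{-\rho x}1_{[0,1)}(x)$. For a directly Riemann integrable probability density $\mu$, the renewal theorem \cite[Section XI.1]{F} says that the locally bounded solution of this equation tends to $1/\int x\mu(x)dx$. It follows that $H(x)\to\rho/2$ if $\kappa>1$, and that $xH(x)\to1$ if $\kappa=1$.

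If $\kappa<1$, then $w$ is bounded by \eqref{wb}, and $w(x)=1+\kappa\int_{x-1}^xw$ gives $w(\infty)=1/(1-\kappa)$. Integrating the identity
$$(w^2)'(x)=\kappa^{-1}w'(x)^2+\kappa\big(w(x)^2-w(x-1)^2\big)$$
over $(0,\infty)$ gives $\int_0^\infty(w')^2dx=\kappa^2/(1-\kappa)$. So $H(x)\to\kappa^2(1-\kappa)$. Inserting these limits in \eqref{J}, we arrive at the following result:

\begin{theorem}(Optimal logarithmic utility)
Let $M=\sigma B$ with $\sigma>0$, let $\psi(x)=x$, and fix $\kappa>0$. The optimal number of risky assets at time $t$ is $X(t)Q(T-t)(L-Y^\delta(t))/\sigma^2$. Put $S=T+E[(L-y)^2]/\sigma^2$. As $\delta\to0$, the optimal expected utility satisfies
$$J_\delta\sim\begin{cases}\kappa^2(1-\kappa)S/(2\delta)\;;&\kappa<1,\\[1mm]\tfrac12\log(1/\delta)\;;&\kappa=1,\\[1mm]\rho S/(4\delta)\;;&\kappa>1.\end{cases}$$
\end{theorem}

\end{document}
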